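# ASYMPTOTIC EXPANSIONS OF VISCOSITY ITERATES FOR SEMIALGEBRAIC HIERARCHICAL FIXED-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how the iterates of the Maingé–Moudafi method $x_{n+1}=\lambda_nCx_n+(1-\lambda_n)(\alpha_nPx_n+(1-\alpha_n)Tx_n)$ approach their limit. The nonexpansive mappings $T,P$ and the $\varrho$-contraction $C$ are assumed to be semialgebraic in $\mathbb R^d$, possibly nonsmooth. The parameters $\alpha_n,\lambda_n$ are multiples of $n^{-\gamma},n^{-\beta}$, with $\gamma>0$ and $0<\beta\le1$. For $\beta<1$ we prove that the iterates have a complete asymptotic expansion in powers of $n$. For $\beta=1$ they have a finite expansion with remainder $O(n^{-\sigma}\log n)$, where $\sigma=(1-\varrho)n\lambda_n$, and this remainder is optimal. Bounded sequences of iterates have finite length if $\beta<1$ or $\sigma>1$, and also if $\sigma>1/2$ when $T$ is averaged. Neither threshold can be lowered. Finally, for rational exponents with $\beta<1$, one linear extrapolation formula, independent of the data, makes every bounded sequence of iterates converge faster than any power of $1/n$.

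**Key words:** *viscosity method, hierarchical fixed point, semialgebraic mapping, asymptotic expansion, finite length, extrapolation*

**Mathematics Subject Classification:** *47H09, 47J26, 14P10, 41A60, 65B05*

## 1 Introduction

The analysis of a regularized iteration usually identifies the solution it selects and, in favorable cases, bounds the error. This leaves open whether the error has an exact order, whether the iterates travel a finite distance, and whether the bias due to the regularization can be removed afterwards. We study these questions for the hierarchical problem

$$\text{find }\tilde x\in Fix(T)\quad\text{such that}\quad\langle\tilde x-P\tilde x,x-\tilde x\rangle\ge0\quad\forall x\in Fix(T),\tag{1.1}$$

where $T$ and $P$ are nonexpansive self-mappings of a nonempty closed convex set $D$. Let $S$ be its solution set, and let $C:D\to D$ be a contraction with constant $\varrho\in[0,1)$. Maingé and Moudafi [12] introduced the scheme

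$$x_{n+1}=\lambda_nCx_n+(1-\lambda_n)\big(\alpha_nPx_n+(1-\alpha_n)Tx_n\big).\tag{1.2}$$

They proved its strong convergence, in Hilbert space, to the fixed point of $proj_S\circ C$. They assume that $S\neq\emptyset$, that $(x_n)$ is bounded, that $Fix(T)$ meets the interior of $D$, and that $\|x-Tx\|\ge\kappa\,\mathrm{dist}(x,Fix(T))^\theta$. Their model parameters are $\alpha_n=n^{-\gamma}$ and $\lambda_n=n^{-\beta}$, with $\gamma<\beta<\min\{1-\gamma,\gamma(1+1/\theta)\}$.

Throughout, the space is $\mathbb R^d$ with its Euclidean norm. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities, and a mapping is semialgebraic if its graph is. A sequence has *finite length* if $\sum\|x_{n+1}-x_n\|<\infty$. A mapping is *averaged* if it equals $(1-\tau)I+\tau N$ with $N$ nonexpansive and $\tau\in(0,1)$.

Our purpose is to describe (1.2) for semialgebraic data and all exponents $\gamma>0$, $0<\beta\le1$. The answer depends on the number

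$$\sigma:=\lim_{n\to\infty}(1-\varrho)\,n\lambda_n\in(0,\infty].\tag{1.3}$$

We show that $x_n$ can be expanded in powers of $n$ up to the order $n^{-\sigma}$, and in general no further (Theorem 3.4 and Proposition 3.8). In the range of [12] one has $\sigma=\infty$, so the expansion holds to all orders. For bounded sequences we deduce an exact rate when $\beta<1$ (Corollary 3.5), thresholds for finite length (Theorem 3.6), and a universal extrapolation formula for rational exponents with $\beta<1$ (Theorem 3.7).

The quantitative results on viscosity methods that we know of are upper bounds or worst-case estimates. For $\alpha_n\equiv0$, Sabach and Shtern [16] obtained $\|x_{n+1}-x_n\|=O(1/n)$ with parameters for which $\sigma=2$. This falls just short of finite length. Lieder [11] found the exact worst-case residual of Halpern's method with $\lambda_n=1/(n+2)$, for which $\sigma=1$, and Park and Ryu [15] proved a matching complexity lower bound. Rates in norm under Hölder error bounds are given in [3], and three-level schemes are studied in [17]. It is also known that a slowly regularized process follows the path of regularized solutions [1, 18]. Convergence alone can be derived from that principle, and it is not our contribution.

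The closest precedent comes from game theory. Bewley and Kohlberg [5] approximated the normalized value of an $n$-stage finite stochastic game by a sum of fractional powers of $n$, up to $O(n^{-1}\log n)$; see [6] for convergence in definable games. Their recursion corresponds to $\sigma=1$, and like them we construct an approximate solution of the recursion. The main difficulty is that, for nonsmooth data, the successive exponents might accumulate before reaching $\sigma$. We exclude this by a several-variable version of Kaplansky's argument on pseudo-convergent sequences [10]. Related results for scalar algebraic differential equations are in [9].

## 2 Preliminaries

We first indicate two settings covered by our assumptions.

**Example 2.1** (Hierarchical minimization). Let $\varphi,\psi$ be semialgebraic convex functions, with $\varphi$ proper and lower semicontinuous and $\nabla\psi$ $L$-Lipschitzian. Take $T=prox_\varphi$ and $P=I-L^{-1}\nabla\psi$. Then (1.1) is the minimization of $\psi$ over $Argmin\,\varphi$, and $T$ is averaged.

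**Example 2.2** (Splitting). Let $J_A,J_B$ be the resolvents of two maximal monotone operators with semialgebraic graphs, as in semidefinite programming. The mapping $T=(2J_A-I)(2J_B-I)$ is semialgebraic and nonexpansive, but it need not be averaged.

A *curve* is a vector-valued function defined for large real $t$. We write $\Delta y(t)=y(t+1)-y(t)$. A *power sum* is a finite sum $\sum w_it^{-a_i}$ with real exponents and scalar or vector coefficients.

We refer to [7] for o-minimal structures. The real field with all the functions $t\mapsto t^r$, $r\in\mathbb R$, is o-minimal and polynomially bounded [13]. Unless otherwise stated, *definable* refers to this structure. Semialgebraic mappings and power sums are definable. So are compositions of definable mappings and unique solutions of definable equations.

**Lemma 2.3.** *i) A definable curve $u$ either vanishes for large $t$ or satisfies $u(t)=t^{-a}(w+o(1))$ with $a\in\mathbb R$ and $w\ne0$. If $u$ is semialgebraic, then $a$ is rational.*

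*ii) Let $u$ be a curve definable in any o-minimal structure. If $u(t)=O(t^{-a})$, then $\Delta u(t)=O(t^{-a-1})$. If $(u(n))$ is bounded, then it has finite length.*

*Proof.* Part i) is Miller's growth theorem [14], together with Puiseux's theorem in the semialgebraic case.

For ii) we may take $u$ scalar. By the monotonicity theorem [7], for large $t$ the derivative $u'$ exists and has constant sign, and $|u'|$ is monotone. The constant sign gives the last assertion. If $|u'|$ is nonincreasing, then $|\Delta u(t)|\le2|u(t)-u(t/2)|/t$. Otherwise $|\Delta u(t)|\le|u(2t+1)-u(t+1)|/t$. □

In case i) we write $\operatorname{ord}u=a$ and call $w$ the leading coefficient. We set $\operatorname{ord}u=\infty$ if $u$ eventually vanishes.

**Remark 2.1.** A mapping $T$ is averaged with constant $\tau$ if and only if

$$\|Tx-Ty\|^2+k\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2\tag{2.1}$$

for all $x,y$, where $k=(1-\tau)/\tau$. Metric projections onto closed convex sets are averaged, and so are compositions of averaged mappings [4].

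The next lemma is the classical Newton polygon argument.

**Lemma 2.4.** *Let $F$ be a real semialgebraic function on a subset of $\mathbb R^m$. There are a finite family $\mathcal Q$ of polynomials on $\mathbb R^m$ and an integer $M$ with the following property. If $g$ is a power sum lying eventually in the domain of $F$, and $\operatorname{ord}F(g)<\infty$, then*

$$\operatorname{ord}F(g)=\frac{\operatorname{ord}p(g)-\operatorname{ord}q(g)}{k}$$

*for some integer $1\le k\le M$ and some $p,q\in\mathcal Q$ with $p(g),q(g)\neq0$.*

*Proof.* Describe the graph of $F$ by sign conditions on finitely many polynomials $Q_i(\xi,s)=\sum_kp_{ik}(\xi)s^k$. For each $\xi$ in the domain, $F(\xi)$ is a root of some $Q_i(\xi,\cdot)$ that is not identically zero, since otherwise the graph would contain a vertical segment.

Hence, for some $i$, the power sums $p_{ik}(g)$ are not all zero and $\sum_kp_{ik}(g)F(g)^k$ vanishes along a sequence $t\to\infty$. The least order of the terms of this sum must then be attained twice. This gives the formula with $\mathcal Q=\{p_{ik}\}$. □

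The following lemma will prevent the accumulation of exponents.

**Lemma 2.5.** *Let $a_0<a_1<\cdots$ converge to $a_\infty<\infty$, let $\zeta_i\in\mathbb R^N$, and put $Z_j(t)=\sum_{i<j}\zeta_it^{-a_i}$. Let $p$ be a polynomial in $N$ variables whose coefficients are scalar power sums. Then $\operatorname{ord}p(Z_j)$ is constant for large $j$.*

*Proof.* The spaces $\operatorname{span}\{\zeta_i:i\ge j\}$ decrease, so they equal a fixed space $\Lambda$ for $j\ge J$. Replace $p$ by the polynomial $Z\mapsto p(Z_J+Z)$ on $\Lambda$, and discard the first $J$ terms. We may thus assume that every tail of $(\zeta_i)$ spans $\mathbb R^N$. If $p=0$ there is nothing to prove.

Call $p$ *stable with exponent $e$* if there are $c\ne0$ and $\delta>0$ such that

$$\operatorname{ord}\big(p(Z_j)-ct^{-e}\big)\ge e+\delta\quad\text{for all large }j.$$

We show by induction on the degree that every nonzero $p$ is stable. This is clear in degree zero.

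Let $\deg p\geq1$. By the induction hypothesis, the nonzero partial derivatives of $p$ of positive order are stable. For $1\le m\le\deg p$, let $b_m$ be the least exponent among those of order $m$. Now let $m$ be the largest index minimizing $b_m+ma_\infty$. Choose a partial derivative $q$ of $p$ of order $m-1$ such that some first derivative of $q$ has exponent $b_m$. For $k>j$, Taylor's formula reads

$$q(Z_k)=q(Z_j)+\sum_{|\nu|\ge1}\frac1{\nu!}\,\partial^\nu q(Z_j)\,(Z_k-Z_j)^\nu .$$

Let $j$ be large. The terms with $|\nu|=1$ add up to $t^{-b_m}\ell(Z_k-Z_j)$ plus a power sum of order at least $b_m+\delta+a_j$. Here $\ell$ is a nonzero linear form and $\delta>0$, and both are independent of $j$ and $k$. A nonzero term with $|\nu|=s\ge2$ has order at least $b_{m-1+s}+sa_j$, and the choice of $m$ gives

$$b_{m-1+s}+sa_\infty>b_m+a_\infty.$$

We can therefore fix $j$ so large that, for all $k>j$,

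$$q(Z_k)=q(Z_j)+\sum_{j\le i<k}\ell(\zeta_i)\,t^{-b_m-a_i}+r_k,\qquad\operatorname{ord}r_k>b_m+a_\infty.\tag{2.2}$$

Infinitely many of the numbers $\ell(\zeta_i)$ are nonzero, whereas $q(Z_j)$ has finitely many terms. So the formal series $q(Z_j)+\sum_{i\ge j}\ell(\zeta_i)t^{-b_m-a_i}$ has infinitely many nonzero terms of order less than $b_m+a_\infty$. By (2.2), its first two terms are the first two terms of $q(Z_k)$ for all large $k$. Thus $q$ is stable, with exponent less than $b_m+a_\infty$.

If $m\ge2$, this gives $b_{m-1}+(m-1)a_\infty<b_m+ma_\infty$, contrary to the choice of $m$. Hence $m=1$, and $p=q$ is stable. □

## 3 The Main Results

Unless otherwise stated, the following conditions are in force.

**(H1)** $D\subset\mathbb R^d$ is nonempty, closed and convex. The mappings $T,P:D\to D$ are nonexpansive, $C:D\to D$ is a $\varrho$-contraction, and all three are semialgebraic.

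**(H2)** $\alpha_n=\alpha(n)$ and $\lambda_n=\lambda(n)$, where $\alpha(t)=\bar\alpha t^{-\gamma}$ and $\lambda(t)=\bar\lambda t^{-\beta}$, with $\bar\alpha\ge0$, $\bar\lambda>0$, $\gamma>0$ and $0<\beta\le1$.

The iteration starts from any point of $D$, at an index from which $\alpha_n,\lambda_n<1$. By (1.3), $\sigma=\infty$ if $\beta<1$, and $\sigma=(1-\varrho)\bar\lambda$ if $\beta=1$.

We extend $T,P,C$ to $\mathbb R^d$ by composing them with $proj_D$. This preserves the iterates, the Lipschitz constants, semialgebraicity and averagedness. Put

$$\Phi_t=\lambda(t)C+(1-\lambda(t))\big(\alpha(t)P+(1-\alpha(t))T\big),\qquad\mu(t)=(1-\varrho)\lambda(t).$$

For large $t$, the mapping $\Phi_t$ is $(1-\mu(t))$-Lipschitzian. Moreover $t\mu(t)\to\sigma$, so $1/\mu(t)=O(t)$.

Let $R_t(p)$ be the unique solution $x$ of $x+p=\Phi_t(x)$. It is a semialgebraic function of $(\alpha(t),\lambda(t),p)$, and

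$$\|R_t(p)-R_t(p')\|\le\|p-p'\|/\mu(t).\tag{3.1}$$

The curve $z(t)=R_t(0)$ is the implicit viscosity path. Scheme (1.2) is equivalent to $x_n=R_n(x_{n+1}-x_n)$. Accordingly, we define the *residual* of a curve $y$ by

$$u_y(t)=R_t(\Delta y(t))-y(t).$$

We begin by showing that a curve with a small residual attracts the iterates.

**Lemma 3.1.** *Let $y$ be a definable curve with $u_y(t)=O(t^{-a})$, where $a\in\mathbb R$. Then $x_n-y(n)=O(n^{-a})$ if $a<\sigma$, and $x_n-y(n)=O(n^{-\sigma}\log n)$ if $a=\sigma$.*

*Proof.* The curve $Y=y+u_y$ satisfies $Y+\Delta y=\Phi_t(Y)$. By Lemma 2.3,

$$Y(t+1)-\Phi_t(Y(t))=\Delta u_y(t)=O(t^{-a-1}).\tag{3.2}$$

Hence, for some $K$ and all large $n$, the numbers $\varepsilon_n=\|x_n-Y(n)\|$ satisfy

$$\varepsilon_{n+1}\le(1-\mu(n))\varepsilon_n+Kn^{-a-1}.$$

Put $b_n=n^{-a}$ if $a<\sigma$, and $b_n=n^{-\sigma}\log n$ if $a=\sigma$. Then $b_{n+1}-(1-\mu(n))b_n$ equals $n^{-a-1}(n\mu(n)-a+o(1))$ in the first case and $n^{-a-1}(1+o(1))$ in the second. In both cases it eventually exceeds a positive multiple of $n^{-a-1}$. Induction gives $\varepsilon_n\le Lb_n$ for $L$ large enough. Since $Y-y=O(t^{-a})$, the result follows. □

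Below the order $\sigma$, the residual can always be improved by adding one term.

**Lemma 3.2.** *Let $y$ be a power sum with $a:=\operatorname{ord}u_y<\sigma$. There is $w\ne0$ such that $y^+=y+wt^{-a}$ satisfies $\operatorname{ord}u_{y^+}>a$. If $a=0$ or $\beta<1$, one can take for $w$ the leading coefficient of $u_y$.*

*Proof.* Consider the equation

$$X+\Delta y(t)-\frac at\,(X-y(t))=\Phi_t(X).\tag{3.3}$$

After division by $1-a/t$, it is a fixed-point equation for a mapping with Lipschitz constant $(1-\mu(t))/(1-a/t)$. This constant is less than $1$ for large $t$, because $a<\sigma$. So (3.3) has a unique solution $X(t)$, and this solution is definable.

Let $Y=y+u_y$. Subtracting $Y+\Delta y=\Phi_t(Y)$ from (3.3) gives

$$\Big(1-\frac at\Big)(X-Y)=\frac at\,u_y+\Phi_t(X)-\Phi_t(Y),$$

and therefore

$$\|X-Y\|\le\frac{|a|}{t\mu(t)-a}\,\|u_y\|.\tag{3.4}$$

Thus $X-y=O(t^{-a})$, and $w=\lim t^a(X-y)$ exists by Lemma 2.3. If $a=0$ or $\beta<1$, then (3.4) shows that $w$ is the leading coefficient of $u_y$.

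With this $w$ we have $X-y^+=o(t^{-a})$ and

$$\Delta y^+=\Delta y-\frac at(X-y)+o(t^{-a-1}).$$

Equation (3.3) says that $X=R_t\big(\Delta y-\frac at(X-y)\big)$. By (3.1) and $1/\mu(t)=O(t)$, it follows that $R_t(\Delta y^+)-X=o(t^{-a})$. Hence $u_{y^+}=o(t^{-a})$, which means that $\operatorname{ord}u_{y^+}>a$. In particular $y^+\ne y$, so $w\neq0$. □

Start from $y_0=0$ and set $a_j=\operatorname{ord}u_{y_j}$. If $a_j\ge\sigma$, stop. Otherwise let $y_{j+1}=y_j+w_jt^{-a_j}$ be given by Lemma 3.2. The numbers $a_j$ increase strictly, and $a_0=\operatorname{ord}z$.

**Lemma 3.3.** *Either the construction stops, or $a_j\to\infty$. In particular, it stops when $\beta=1$.*

*Proof.* Suppose that it does not stop and that $a_j\to a_\infty<\infty$. Fix $J$ with $a_J+1>a_\infty$. For each $j\ge J$,

$$\Delta(y_j-y_J)=(y_j-y_J)'+O(t^{-a_J-2}).$$

By the binomial expansion, there is a power sum $q$ with $\Delta y_J-y_J'=q+O(t^{-a_J-2})$. Hence $\Delta y_j=q+y_j'+O(t^{-a_J-2})$, and (3.1) gives

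$$u_{y_j}=R_t(q+y_j')-y_j+O(t^{-a_J-1}).\tag{3.5}$$

Define

$$f(t,\xi,\eta)=\|R_t(q(t)+t^{-1}\eta)-\xi\|,\qquad Z_j=(y_j,\,ty_j')=\sum_{i<j}(w_i,-a_iw_i)\,t^{-a_i}.$$

Since $a_j<a_J+1$, relation (3.5) yields

$$\operatorname{ord}f(t,Z_j(t))=a_j\qquad(j\ge J).\tag{3.6}$$

On the other hand, $f$ is a semialgebraic function of $(\xi,\eta)$ and of finitely many powers of $t$, and it does not depend on $j$. By Lemma 2.4, the left side of (3.6) has the form

$$\big(\operatorname{ord}p(Z_j)-\operatorname{ord}\tilde p(Z_j)\big)/k.$$

Here $k$ is a bounded positive integer, and $p,\tilde p$ belong to a fixed finite family of polynomials with power sum coefficients. By Lemma 2.5 this expression takes finitely many values as $j$ varies. This contradicts the strict increase of $(a_j)$. □

We can now state the main result.

**Theorem 3.4.** *Assume (H1)–(H2). There are real exponents $a_0<a_1<\cdots$, all less than $\sigma$, and nonzero vectors $w_j$, independent of the starting point, with the following properties.*

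*i) If $\beta<1$, the list of exponents is finite (possibly empty) or tends to infinity, and for every real $N$,*

$$x_n=\sum_{a_j<N}w_jn^{-a_j}+O(n^{-N}).$$

*ii) If $\beta=1$, the list is finite (possibly empty), and*

$$x_n=\sum_jw_jn^{-a_j}+O(n^{-\sigma}\log n).$$

*If $\beta$ and $\gamma$ are rational, then so are all the exponents.*

*Proof.* Take the terms constructed above. In case ii) put $N=\sigma$. By Lemma 3.3 there is a first index $j$ with $\operatorname{ord}u_{y_j}\ge N$. Then $y_j(t)=\sum_{a_i<N}w_it^{-a_i}$, and Lemma 3.1 with $a=N$ gives the expansion.

Suppose that $\beta$ and $\gamma$ are rational. If $y_j$ has rational exponents, then $u_{y_j}$ is semialgebraic, so its order is rational or infinite. The last assertion follows by induction. □

**Corollary 3.5.** *Assume (H1)–(H2). The sequence $(x_n)$ is bounded if and only if $z(t)$ is bounded as $t\to\infty$. In that case both converge to the same point $x_\infty\in Fix(T)$, and the following hold.*

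*i) If $\bar\alpha>0$ and $\gamma<\beta$, then $x_\infty\in S$.*

*ii) Let $\beta<1$. If $z(t)=x_\infty$ for large $t$, then $x_n-x_\infty=O(n^{-N})$ for every $N$. Otherwise there are $a>0$ and $w\ne0$ such that*

$$n^a(x_n-x_\infty)\to w\qquad\text{and}\qquad n^a(z(n)-x_\infty)\to w.$$

*Moreover $a=r\gamma+s\beta$, where $(r,s)$ belongs to a finite subset of $\mathbb Q^2$ depending only on $D,T,P,C$.*

*Proof.* If $\operatorname{ord}z<0$, then $z$ is unbounded, and so is $(x_n)$ by Theorem 3.4. If $\operatorname{ord}z=0$, both tend to $w_0$, by the last assertion of Lemma 3.2. If $\operatorname{ord}z>0$, both tend to $0$. In the bounded case, letting $t\to\infty$ in $z=\Phi_t(z)$ gives $Tx_\infty=x_\infty$.

i) For $x\in Fix(T)$ we have $\langle z-Tz,z-x\rangle\ge0$. The equation $z=\Phi_t(z)$ then gives

$$(1-\lambda)\alpha\,\langle z-Pz,z-x\rangle\le\lambda\,\langle Cz-z,z-x\rangle.$$

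Divide by $\alpha$ and use $\lambda/\alpha\to0$ to obtain (1.1).

ii) The constant curve $y=x_\infty$ has residual $z-x_\infty$. If this residual eventually vanishes, apply Lemma 3.1. Otherwise apply Lemma 3.2 and then Lemma 3.1.

Finally, $\|z(t)-\xi\|$ is a semialgebraic function of $(\alpha(t),\lambda(t),\xi)$. Apply Lemma 2.4 with $g=(\alpha,\lambda,x_\infty)$. Each nonzero $p(g)$ has order $i\gamma+j\beta$ with integers $0\le i,j\le\deg p$, which gives the form of $a$. □

Under the hypotheses of [12], $x_\infty$ is the fixed point of $proj_S\circ C$. We do not assert this outside those hypotheses. We turn to the length of the sequence.

**Theorem 3.6.** *Assume (H1)–(H2), and let $(x_n)$ be bounded. Then $(x_n)$ has finite length in each of the following cases:*

*i) $\sigma>1$, which includes every $\beta<1$;*

*ii) $\sigma>1/2$ and $T$ is averaged.*

*Proof.* Choose a real number $a<\sigma$, with $a>1$ in case i) and $a>1/2$ in case ii). By Lemma 3.3 there is a power sum $y$ with $u_y=O(t^{-a})$. Put $Y=y+u_y$ and $v_n=x_n-Y(n)$. By Lemma 3.1, $v_n=O(n^{-a})$. Hence $(Y(n))$ is bounded, and it has finite length by Lemma 2.3. It remains to show that $(v_n)$ has finite length. In case i) this holds because $\sum\|v_n\|<\infty$.

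In case ii), the weight of $T$ in $\Phi_n$ tends to $1$. So, for large $n$, the mappings $\Phi_n$ are averaged with a common constant and satisfy (2.1) with a common $k>0$. Put $\tilde v_n=\Phi_n(x_n)-\Phi_n(Y(n))$. By (3.2), $\tilde v_n=v_{n+1}+O(n^{-a-1})$. Therefore

$$k\|v_n-\tilde v_n\|^2\le\|v_n\|^2-\|\tilde v_n\|^2=\|v_n\|^2-\|v_{n+1}\|^2+O(n^{-2a-1}).$$

Summing over $M\le n<2M$ gives $\sum\|v_n-\tilde v_n\|^2=O(M^{-2a})$. By the Cauchy–Schwarz inequality,

$$\sum_{M\le n<2M}\|v_{n+1}-v_n\|=O(M^{1/2-a}).$$

These bounds are summable over $M=2^i$. □

An asymptotic expansion permits Richardson extrapolation; see [2] for its use in optimization. Here the exponents are not known in advance, but their rationality is enough.

Fix an enumeration $r_1,r_2,\dots$ of the positive rationals, and write

$$Q_m(s)=\prod_{l=1}^m\frac{s-2^{-r_l}}{1-2^{-r_l}}=\sum_{i=0}^mq_{m,i}s^i,\qquad L_m=\sum_{i=0}^m|q_{m,i}|\ge1.$$

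Given $n$, let $m\geq0$ be the largest integer with $2^mL_m\le\sqrt n$, and let $k=\lfloor2^{-m}n\rfloor$. For large $n$, set

$$\hat x_n=\sum_{i=0}^mq_{m,i}\,x_{2^ik}.\tag{3.7}$$

This formula uses only iterates of index at most $n$, and its coefficients depend only on $n$.

**Theorem 3.7.** *Assume (H1)–(H2), with $\gamma$ and $\beta$ rational and $\beta<1$. Let $(x_n)$ be bounded, with limit $x_\infty$. Then $\|\hat x_n-x_\infty\|=O(n^{-N})$ for every $N$.*

*Proof.* Let $N>0$. By Theorem 3.4, $x_n-x_\infty$ is a finite sum of terms $wn^{-a}$ with positive rational $a$, plus a remainder $O(n^{-2N-1})$.

Formula (3.7) preserves constants, since $Q_m(1)=1$. It maps $wn^{-a}$ to $wk^{-a}Q_m(2^{-a})$, which vanishes for large $n$ because $m\to\infty$. Since $L_m\le\sqrt n$ and $k\ge\lfloor\sqrt n\rfloor$, the remainder contributes $O(L_mk^{-2N-1})=O(n^{-N})$. □

The following examples show the limits of these results.

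**Proposition 3.8.** *Fix $\varrho\in[0,1)$ and $\sigma\in(0,\infty)$, and let $\lambda_n=\sigma/((1-\varrho)n)$. Each of the following occurs for a bounded sequence (1.2) satisfying (H1)–(H2).*

*i) $x_n\sim n^{-\sigma}\log n$.*

*ii) The iterates alternate in sign and $|x_n|\asymp n^{-\sigma}$. In particular, the length is infinite if $\sigma\le1$.*

*iii) Provided that $\sigma<1/2$: the mappings $T$ and $P$ are averaged, $\lambda_n=o(\alpha_n)$, and the length is infinite.*

*Proof.* i) On $D=\mathbb R$, take $T=I$, $Px=x+1$, $C=\varrho I$ and $\alpha_n=n^{-\sigma-1}$. Then

$$x_{n+1}=(1-\sigma/n)x_n+(1-\lambda_n)n^{-\sigma-1}.$$

Divide by the product of the factors $1-\sigma/i$, $i\leq n$, which is asymptotic to a positive multiple of $n^{-\sigma}$, and sum.

ii) On $D=\mathbb R$, take $T=P=-I$, $C=-\varrho I$ and a nonzero starting point. Then $x_{n+1}=-(1-\sigma/n)x_n$.

iii) Choose a positive integer $m$ such that $\gamma:=(1-\sigma)/m<\sigma$, and let $\alpha_n=n^{-\gamma}$. On $D=\mathbb R\times\mathbb C$, define

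$$h(s)=\frac1{1+\mathrm is^m},\qquad T_0(s,\zeta)=(0,h(s)\zeta),\qquad K=\{(s,\zeta):4m|\zeta|\le s\}.$$

Put $g=1-h$, so that $|g|^2+|h|^2=1$.

We first check that $T_0$ is averaged on $K$. Its differential at a point of $K$ maps $(\xi,\omega)$ to $(0,h\omega+e)$, where $e=h'(s)\zeta\xi$. Since $|h'(s)|=ms^{m-1}|h|^2$ and $|g|=s^m|h|$, we have $|e|\le|g||\xi|/4$. Writing $A=|g\omega|$, we get

$$|h\omega+e|^2+\tfrac12\big(\xi^2+|g\omega-e|^2\big)-\xi^2-|\omega|^2\le-\tfrac12A^2-\tfrac12\xi^2+\tfrac34A|\xi|+\tfrac3{32}\xi^2\le0.$$

So the differential satisfies (2.1) with $k=1/2$. Equivalently, the differential of $(3T_0-I)/2$ has norm at most $1$ on $K$. As $K$ is convex, $T_0$ is averaged on $K$.

Now take $T=T_0\circ proj_K$, $P(s,\zeta)=(1,\zeta)$ and $C=\varrho I$. These mappings are semialgebraic, and $T,P$ are averaged. Write $x_n=(s_n,\zeta_n)$ and start with first coordinate $1$. Then $s_{n+1}=\varrho\lambda_ns_n+(1-\lambda_n)\alpha_n$, so $0<s_n\le1$ and $s_n\sim n^{-\gamma}$. As long as $x_n\in K$,

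$$\zeta_{n+1}=c_n\zeta_n,\qquad c_n=1-\frac\sigma n-(1-\lambda_n)(1-\alpha_n)\,\frac{s_n^{2m}+\mathrm is_n^m}{1+s_n^{2m}}.$$

Since $s_n^m\sim n^{\sigma-1}$, we have

$$|\operatorname{Im}c_n|\sim n^{\sigma-1},\qquad|c_n|=1-\frac\sigma n+O(n^{2\sigma-2}).$$

The last error is summable because $\sigma<1/2$. Also $c_n\neq0$, so $\prod_{i<n}|c_i|\asymp n^{-\sigma}$.

As $\gamma<\sigma$, induction shows that a sufficiently small nonzero initial value of $\zeta$ keeps every $x_n$ in $K$. Then $x_n\to0$, while

$$|\zeta_{n+1}-\zeta_n|\ge|\operatorname{Im}c_n|\,|\zeta_n|\asymp1/n.\qquad\square$$

We end with some comments on the hypotheses.

**Remark 3.1.** i) The assumptions of [12] alone do not give even the first term of an expansion. On $\mathbb R$, let $P\equiv1$, $C\equiv0$ and $Tx=x-g(x)$, where $g(x)=x(2+\sin\log|x|)/4$ and $g(0)=0$. Then $T$ is a contraction satisfying the error bound with $\theta=1$. The choice $\alpha_n=n^{-1/3}$, $\lambda_n=n^{-1/2}$ is admissible in [12], and $x_n\to0$.

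Since $\alpha_n=O(|x_n|+|x_{n+1}|)$, the iterates do not decay faster than every power. If $x_n\sim wn^{-a}$ with $w\neq0$, then (1.2) gives $g(x_n)/x_n=(1+o(1))\alpha_n/x_n+o(1)$. This is impossible: the right side has a finite or infinite limit, while the left side oscillates.

ii) For $\beta<1$, bounded sequences of iterates have finite length under a weaker assumption than semialgebraicity. It suffices that the data and the functions $\alpha,\lambda$ be definable in one o-minimal structure, which allows exponentials and logarithms.

To see this, use the functional iteration $y_0=0$, $y_{j+1}=R_t(\Delta y_j)$, familiar from the computation of slow manifolds [8]. We have $\|u_{y_0}\|\le\|\Phi_t(0)\|/\mu(t)=O(t^\beta)$, and (3.1) gives $\|u_{y_{j+1}}\|\le\|\Delta u_{y_j}\|/\mu(t)$. Hence $u_{y_j}=O(t^{\beta-j(1-\beta)})$ by Lemma 2.3 ii). Lemma 3.1 uses only that part of Lemma 2.3, so it applies here. For large $j$ it gives $\sum\|x_n-y_j(n)\|<\infty$, and Lemma 2.3 ii) completes the argument.

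iii) The proof of Theorem 3.4 uses only two properties of $\Phi_t:\mathbb R^d\to\mathbb R^d$. It is a semialgebraic function of $x$ and of finitely many powers of $t$, and it is $(1-\mu(t))$-Lipschitzian for some fixed norm. Thus, when $D=\mathbb R^d$, Theorems 3.4, 3.6 i) and 3.7 hold for every norm. The choice $\Phi_t(x)=\Psi((t-1)x)/t$, with $\Psi$ the Shapley operator of a finite stochastic game, has $\sigma=1$ and recovers the expansion of [5].

iv) The constants in our estimates depend on the data. Theorem 3.7 is therefore compatible with worst-case lower bounds such as those of [15].

## 4 Conclusion

For semialgebraic data in finite dimension and parameters satisfying (H2), the hierarchical viscosity iterates have an expansion in powers of $n$ up to the order $\sigma=\lim(1-\varrho)n\lambda_n$. All bounded sequences of iterates, for all such data, have finite length exactly when $\sigma>1$. For averaged $T$ the threshold is $1/2$, and we have not decided the case $\sigma=1/2$ itself. When $\beta<1$ and the exponents are rational, a fixed linear formula removes the error of a bounded sequence to all polynomial orders.
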